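# Split Thresholds Reveal the Exact Training Set of a Random Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction attacks on random forests read each split as an inequality, and so place numerical attributes only within intervals. We ask whether a forest reveals the values themselves. A standard threshold is the midpoint of two training values, so it also gives an equation, although it does not say which two examples are involved. We give a polynomial-time attack that solves these anonymous equations without using node counts, and we analyze it for forests trained with bagging, feature subsampling and greedy Gini splits. Suppose that the classes overlap, that a few attributes are irrelevant, and that the forest has polynomially many trees. With three or more classes, the attack then recovers the entire real-valued training set exactly, with high probability. With two classes, it recovers everything except one number per attribute, a small shift of the two classes in opposite directions. We prove that no forest of any size determines this number.

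## 1. Introduction

Random forests (RFs) are often trained on personal records and then shared. Ferry, Fukasawa, Pascal and Vidal (2024) showed that the class counts stored in a forest can suffice to rebuild its training set. Their problem is NP-hard, and their experiments suggest that bagging prevents complete recovery. For numerical attributes, their method returns the interval between two consecutive thresholds, and they remark that the forest does not in general identify a value inside it.

In this work, we study whether a forest determines real-valued training data *exactly*. Libraries such as `scikit-learn` place each threshold halfway between two training values, and different trees pair the same value with different partners. The resulting arithmetic coincidences identify an example from one tree to the next, which is the main difficulty for count-based attacks. Our contributions are:

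- An impossibility result. With two classes, Gini forests have a continuous symmetry, which hides one real number per attribute from every attack.
- A polynomial-time attack that uses only the splits and the classes of the leaves.
- A proof that, for a broad family of distributions, polynomially many trees reveal everything else. With three or more classes, nothing remains hidden.
- A lemma showing that bagging steers a greedy tree to any prescribed entry of the dataset with inverse-polynomial probability. In this setting, bagging works for the attacker.

## 2. Technical Background

**Data.** The training set consists of $N$ examples $(\mathbf x_k,c_k)$, with $\mathbf x_k\in\mathbb R^M$ and $c_k\in\{1,\dots,K\}$, $K\ge2$. It is *generic* if, in each attribute, distinct multisets of four examples have distinct sums. The same then holds for smaller multisets of equal size. Independent examples whose attributes have densities are almost surely generic.

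**Random forests.** The $T$ trees are trained independently (Breiman, 2001). Each tree samples $N$ examples with replacement. Example $k$ is drawn $w_k$ times and is *in-bag* if $w_k>0$.

Every node with in-bag examples of several classes is split. For this, $m$ distinct attributes are drawn in random order, and the cut with the largest Gini gain on these attributes is selected. Ties go to the first attribute drawn, then to the leftmost cut. The *witnesses* of the cut are the two in-bag examples of the node adjacent to it. The threshold is the midpoint of their values.

The *cell* of a node is the box of inputs that reach it. A node is *terminal* if both its children are leaves.

**Gini gain.** Let $e_c$ be the $c$-th unit vector of $\mathbb R^K$ and $p$ any probability vector. For a set $B$ of examples, put
$$W(B)=\sum_{k\in B}w_k,\qquad S(B)=\sum_{k\in B}w_k(e_{c_k}-p),\qquad \sigma(B)=\frac{|S(B)|^2}{W(B)},$$
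with $0/0=0$. Weighted Gini impurity is the weighted sum of squared distances from the vectors $e_{c_k}$ to their mean. Hence, whatever $p$ is, cutting $V$ into $L$ and $R$ has gain
$$\sigma(L)+\sigma(R)-\sigma(V)\ge0 .$$

**Attack model.** The attacker sees the tree structures, the attribute and threshold of each split, and the class of each leaf. The attacker does not know $N$, the counts, the random seeds or the data distribution. Arithmetic is exact, and Section 7.2 discusses finite precision.

## 3. Related Works

Gambs et al. (2012) described the datasets compatible with a single tree. Ferry et al. (2024) combined the counts of a whole forest by constraint programming, and Gorgé et al. (2026) extended this approach to noisy counts. Di Gennaro et al. (2025) attack federated boosting using split values and decision paths. Kuboyama (2026) recovers regression targets from the leaf values of boosted trees. There the attacker knows the attributes, and therefore knows which examples occur in each equation.

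That numerical thresholds leak information is well known in private tree learning (Friedman and Schuster, 2010; Vos et al., 2023). We know of no earlier guarantee that they determine the attributes exactly.

The closest mathematical work concerns recovering points from unlabeled distances. Connelly, Gortler and Theran (2020) do this on the line, for a fixed 3-connected measurement graph and random points. Our closure step adapts unlabeled trilateration (see Duxbury et al., 2016) from distances to sums. The main new difficulty is that our measurement graph is chosen by a greedy learner from the unknown points themselves.

Two further ideas are borrowed. Lemma 5.1 is the classical boundary-point property, proved for entropy by Fayyad and Irani (1992). The appendix is guided by the fact that a random path stays above a frozen random wall with polynomial probability (Mallein and Miłoś, 2015), although we do not use their theorem.

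## 4. Illustrative Example

Suppose that an attribute takes the values $10,47$ in class 1 and $29,83,160$ in class 2. If every mixed pair witnesses a split, the doubled thresholds are as follows.

| | 29 | 83 | 160 |
|---|---|---|---|
| **10** | 39 | 93 | 170 |
| **47** | 76 | 130 | 207 |

The attacker sees only the six entries, unordered. The difference $37$ occurs three times among them, which restores the table. This gives the two classes as $\{10+\delta,47+\delta\}$ and $\{29-\delta,83-\delta,160-\delta\}$, with $\delta$ unknown.

Now add an example of a third class at $61$. It produces the sums $71=10+61$ and $90=29+61$. The ambiguity disappears, since $(39+71-90)/2=10$.

## 5. Impossibility Result

**Lemma 5.1.** *In a node with several classes and distinct values of an attribute, every best cut on that attribute has witnesses of different classes.*

*Proof.* Suppose that the left and right witnesses $k,l$ both have class $c$, and take $p=e_c$. Moving weight $t\in[-w_k,w_l]$ of class $c$ from right to left turns $\sigma(L)+\sigma(R)$ into
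$$\frac{|S(L)|^2}{W(L)+t}+\frac{|S(R)|^2}{W(R)-t}.$$
A numerator is nonzero exactly when its side contains another class, and its denominator then stays positive. At least one side does, so the function is strictly convex, and some endpoint gives a strictly larger gain than $t=0$. That endpoint is either another cut or the trivial partition, whose gain is zero. Both cases are contradictory. ∎

For $K=2$ and $\boldsymbol\delta\in\mathbb R^M$, the *$\boldsymbol\delta$-shear* of a dataset adds $\boldsymbol\delta$ to every example of class 1 and subtracts it from every example of class 2.

**Theorem 5.2.** *Let $K=2$, and let each $|\delta_i|$ be less than half the smallest gap between two examples in attribute $i$. Under the same random choices, a dataset and its $\boldsymbol\delta$-shear produce the same forest, including all node counts.*

*Proof.* The shear preserves the order of the examples in every attribute. It therefore preserves all gains, selected cuts, witnesses and counts. By Lemma 5.1, the two witnesses of a cut move by opposite amounts, so their midpoint is unchanged. ∎

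## 6. Threshold-Decoding Approach

Assume that the data are generic. The *witness graph* $G_i$ joins two examples if they witness a split on attribute $i$. Let $\Sigma_i$ be the set of doubled thresholds on $i$. By genericity, the map $\{k,l\}\mapsto x_{ki}+x_{li}$ is a bijection from the edges of $G_i$ to $\Sigma_i$. The attacker knows $\Sigma_i$ but not $G_i$.

**Closures.** Given a *seed* of two distinct elements $s,s'\in\Sigma_i$, start from $A=\{0\}$ and $B=\{s,s'\}$. Add a number $v$ to $A$ whenever $v+b\in\Sigma_i$ for two distinct $b\in B$, and apply the same rule with $A$ and $B$ exchanged. The *closure* is the pair $(A,B)$ reached when nothing more can be added.

**Lemma 6.1.** *If the edges of $s$ and $s'$ are disjoint, then $|A|+|B|=3$. If they share an example $k_0$, then, with $\delta=-x_{k_0i}$,*
$$A=\{x_{ki}+\delta:k\in A^*\},\qquad B=\{x_{ki}-\delta:k\in B^*\}.$$
*Here $A^*$ and $B^*$ are the smallest sets such that $A^*$ contains $k_0$, $B^*$ contains the other two endpoints, and every example with two neighbors in one set belongs to the other.*

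*Proof.* Suppose first that the edges $e,e'$ are disjoint, and that $v+s$ and $v+s'$ correspond to edges $f,f'$. Genericity gives the multiset identity $f\uplus e'=f'\uplus e$. Thus $f=e$ and $v=0$, so nothing is added.

In the second case, $A$ and $B$ initially have the stated form. Suppose that $v+x_{li}-\delta$ and $v+x_{l'i}-\delta$ correspond to edges $f,f'$, where $l\ne l'$. Genericity gives $f\uplus\{l'\}=f'\uplus\{l\}$. Hence $f=\{k,l\}$ and $f'=\{k,l'\}$ for some $k$, and $v=x_{ki}+\delta$. Conversely, every common neighbor of $l$ and $l'$ gives such a $v$. The rule for $B$ is symmetric. ∎

Call a closure *full* if $K=2$ and $A^*,B^*$ are the two classes, or if $K\ge3$ and both sets contain every example. When $K=2$, the graph $G_i$ is bipartite by Lemma 5.1. In both cases, therefore, if a full closure exists and $N\ge4$, every closure maximizing $|A|+|B|$ is full.

The attack has three steps.

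**Step 1: values.** For each attribute, try all seeds and keep a largest closure. If $K\ge3$, sort $A$ and $B$ and average them term by term, which cancels $\delta$. Then write each doubled threshold as the sum of two recovered values, one from $A$ and one from $B$ if $K=2$. For a full closure this expression is unique, and it identifies the witnesses of every split.

**Step 2: classes.** At a terminal node, the smaller witness has the class of the left leaf and the larger has the class of the right leaf. For $K\ge3$, use this to label the values.

For $K=2$, consider a terminal node with witnesses $a\in A$ and $b\in B$. Its left leaf has the class of $A$ exactly when $a-b<2\delta$. Sort the terminal nodes by $a-b$ and find the gap where the class of the left leaf switches. This identifies the class of $A$, and the gap contains $2\delta$. Take any $2\hat\delta$ in the gap, and output the values $A-\hat\delta$ and $B+\hat\delta$.

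**Step 3: rows.** The *box* of a recovered value is the intersection of the cells of all nodes that it witnesses. This box contains the example to which the value belongs. Match each value of attribute 1 with the value of each other attribute whose box meets its own.

A closure has at most $2|\Sigma_i|$ elements on each side, by Lemma 6.1. All three steps therefore take time polynomial in $M$ and the size of the forest.

Lemma 6.1 needs no distributional assumption. In any forest trained on generic data, a closure with at least four elements certifies exact differences between training values.

## 7. Theoretical Study

### 7.1. Setup

Fix $\gamma\in(0,1/2]$. The examples are independent and identically distributed, and $M\le N^{1/\gamma}$. We make two assumptions.

- **Overlap.** Every class $c$ has probability $p_c\ge\gamma$. Given any class, each attribute has a density that is at least $\gamma$ on $[0,1]$. The support may be larger, and attributes may first be rescaled affinely.
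- **Irrelevant attributes.** There is a set $J$ of at least $\max(m+1,5)$ attributes, each independent of the vector formed by the class and all other attributes.

The remaining attributes may otherwise depend on each other and on the class in any way. The attacker does not know $J$. Define
$$\pi=\binom{|J|-2}{m-1}\Big/\binom Mm .$$

For fixed $M$, the quantity $\pi$ is a positive constant. For instance, with $M=20$ and the default $m=4$, five irrelevant attributes suffice. If instead $M$ grows, $m=\lfloor\sqrt M\rfloor$ and at most $\sqrt M$ attributes lie outside $J$, then $\pi=\Omega(M^{-1/2})$.

From now on, $N$ is large, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$.

### 7.2. Results

**Theorem 7.1.** *There is a constant $C=C(\gamma)$ such that, if $T\ge N^C/\pi^2$, the following holds with probability $1-O(N^{-1/4})$, up to the order of the rows.*

1. *If $K\ge3$, the attack outputs the training set exactly, classes included.*
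2. *If $K=2$, it outputs a $\boldsymbol\delta$-shear of the training set, classes included, with $\max_i|\delta_i|=O(\log N/N)$.*

By Theorem 5.2, the shear cannot be removed. With two classes, the forest thus determines exactly $NM-M$ of the $NM$ real degrees of freedom. The true values of any one row give the rest.

The proof rests on the following lemma. An example is *central in $i$* if its value in attribute $i$ lies in $[1/4,3/4]$. It is *inner in $j$* if its rank in attribute $j$ lies between $N^{1/4}$ and $N-N^{1/4}$. Let $g=\lceil C_0\log N\rceil$, where $C_0=C_0(\gamma)$ is sufficiently large. A tuple $(i,j,k,l)$ is *admissible* if:

- $j\in J\setminus\{i\}$ and $c_k\ne c_l$;
- $k$ is inner in $j$ and $l$ is central in $i$;
- the ranks of $k$ and $l$ in $j$ differ by at most $g$.

**Lemma 7.2 (Steering).** *There is $C_1=C_1(\gamma)$ such that, with probability $1-O(1/N)$, the training set has the following property. For every admissible tuple, a random tree contains, with probability at least $\pi^2N^{-C_1}$, a terminal node such that:*

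- *it splits on $i$, with witnesses $k$ and $l$;*
- *its cell confines attribute $j$ between the training values $\lceil N^{1/5}\rceil$ ranks below and above that of $k$.*

Appendix A proves the lemma.

*Proof of Theorem 7.1.* Take $C=C_1+1$. There are at most $M^2N^2$ admissible tuples, so with probability $1-O(1/N)$ the forest contains a node as in Lemma 7.2 for each of them.

Fix a set $J_0\subseteq J$ of five attributes. With probability $1-O(N^{-1/4})$, the data also satisfy the following properties.

- **(P1)** For any two examples, there are at least three attributes in $J_0$ in which both are inner and their ranks differ by more than $N^{1/4}$.
- **(P2)** For every $i$ and distinct $j,j'\in J_0\setminus\{i\}$, any $g$ examples consecutive in $j'$ include two of each class that are central in both $i$ and $j$.
- **(P3)** An example central in $j\in J_0$ is inner in $j$.

For (P1), each attribute fails for a given pair with probability $O(N^{-3/4})$, independently of the others. Three failures have probability $O(N^{-9/4})$, and there are fewer than $N^2$ pairs. For (P2), sorting by $j'$ leaves the other coordinates of the examples i.i.d., and each example qualifies for a given class with probability at least $\gamma^3/4$. A union bound applies when $C_0$ is large. For (P3), Chernoff's bound gives $\Omega(N)$ values on each side of $[1/4,3/4]$.

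*Values.* Fix $i$ and $j\in J_0\setminus\{i\}$. Call an example *absorbed* if it lies in $A^*\cup B^*$ when $K=2$, or in $A^*\cap B^*$ when $K\ge3$. In both cases, an example with two absorbed neighbors is absorbed.

Take a window of $g$ consecutive inner examples in the order of $j$. By (P2), it contains two examples of each class that are central in $i$. Any two of these from different classes are adjacent in $G_i$. Use as a seed the edges from one of the class-1 examples to the two class-2 examples.

All $2K$ examples are then absorbed. Indeed, $A^*$ first acquires those outside class 2, which settles $K=2$. If $K\ge3$, then $B^*$ acquires all of them through classes 1 and 3, and finally $A^*$ acquires class 2.

Every other example of the window has two absorbed neighbors. Sliding the window one position at a time in each direction, (P2) shows that all examples inner in $j$ are absorbed.

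Any remaining example is inner in some $j'\in J_0\setminus\{i,j\}$, by (P1). By (P2), it has two neighbors that are central in $j$. These are absorbed by (P3), so it is absorbed too. The closure is full, and Step 1 succeeds.

*Classes.* By (P1) and (P2), every example witnesses a terminal node on every attribute. This settles Step 2 for $K\ge3$.

For $K=2$, form at least $N/3$ disjoint pairs of inner examples consecutive in $j$. Let $\xi\le1/4$. Each pair independently, with probability at least $\gamma^4\xi/2$, consists of a class-1 example $k$ and a class-2 example $l$ central in $i$ with $0<x_{ki}-x_{li}<\xi$. The same bound holds for differences in $(-\xi,0)$. For a suitable $\xi=O(\log N/N)$, both kinds of pair occur for every $i$, with probability $1-O(1/N)$. These pairs witness terminal nodes, so the gap in Step 2 exists and has length at most $2\xi$.

*Rows.* The boxes of two values of the same example meet. Consider now the value of $k$ in attribute $i$ and the value of $k'\ne k$ in attribute $i'$. By (P1), there is $j\in J_0\setminus\{i,i'\}$ in which both examples are inner and their ranks differ by more than $N^{1/4}$. By (P2), there are admissible tuples $(i,j,k,l)$ and $(i',j,k',l')$. The cells of their nodes are disjoint in attribute $j$, so the two boxes are disjoint. Step 3 therefore succeeds. ∎

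**Finite precision.** Suppose that the densities are also at most $1/\gamma$, that values are rounded to multiples of $2^{-b}$ before training, and that midpoints are stored exactly. Genericity then fails with probability $O(MN^82^{-b})$, as one sees by conditioning on all but one term of each possible relation. When it holds, rounding changes no ranks and hence no witnesses. Theorem 7.1 therefore applies to the rounded dataset once $b$ is a sufficiently large multiple of $\log N$.

## 8. Discussion and Conclusions

For continuous data, neither bagging nor removing the counts prevents efficient and complete reconstruction. Under our assumptions, the only information that a large forest withholds is the two-class shear.

The result has limits. The exponent $C$ is large and has not been optimized, so the theorem makes no claim about forests of 100 trees, and we report no experiments. Coarsely rounded attributes are not generic. We also do not know whether the irrelevant attributes are necessary. Removing that assumption and finding the true number of trees are natural next questions.

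## Impact Statement

Midpoint thresholds should be treated as exact functions of individual records. Drawing each threshold at random between its witnesses leaves the in-bag partitions unchanged and removes the equations used here. It is not a privacy guarantee, since interval information and count-based attacks remain.

## A. Proof of the Steering Lemma (Lemma 7.2)

We construct a biased bootstrap under which the first two splits, both on $j$, cut out a short run of examples around $k$. Within that run, attribute $i$ separates $k$ perfectly from the rest. The bias is small enough for the true bootstrap to produce such a sample with inverse-polynomial probability.

Write $\Lambda=\log N$, and let $p$ be the vector of class probabilities. Fix a small $\varepsilon=\varepsilon(\gamma)>0$. Implicit constants do not depend on $\varepsilon$, and $N$ is large in terms of $\varepsilon$. Set
$$\lambda=\varepsilon^{-6}\Lambda,\qquad h=2\lceil\varepsilon^{-8}\Lambda\rceil .$$

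We will twice use the following fact, for $D\ge1$ and $v\ge0$:
$$|S(B)|,\ |W(B)-v|\le D(\sqrt{v\Lambda}+\Lambda)\quad\Longrightarrow\quad\sigma(B)=O(D^2\Lambda).\tag{1}$$
If $v\ge16D^2\Lambda$, it follows from $W(B)\ge v/2$. Otherwise it follows from $\sigma(B)\le\sqrt2\,|S(B)|$.

### A.1. Positions and Typical Data

Fix $i$, $j$ and the ranks of $k,l$ in $j$. After sorting by $j$, the other coordinates of the examples are still i.i.d. Condition on the classes of $k,l$ and their values in $i$, and assume that the tuple is admissible. Each property of the data used below fails with probability at most $N^{-4-2/\gamma}$, which allows a union bound over all tuples.

Index the sorted examples by positions $r\in\{-n_L,\dots,-1,1,\dots,n_R\}$, with $k$ at position $h/2$. For small $\varepsilon$ we have $g\le h/4$, so $l$ lies in $\{1,\dots,h\}$. Put
$$n=\min(n_L,n_R)\ge N^{1/4}/2,\qquad\tau=\sqrt{\lambda/n}.$$

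*Cut $s$* separates the first $n_L+s$ examples, denoted $L_s$, from the others, denoted $R_s$. Let $A_s$ be the set of $|s|$ examples between cuts $0$ and $s$.

The *zone* consists of the positions $|r|\le2h$. With $s_t=2^th$, *block $t$* consists of the positions $s_t<|r|\le s_{t+1}$. We use blocks $t=1,\dots,t^*$, where $\varepsilon n\le s_{t^*+1}<2\varepsilon n$. A *segment* of a block is an interval in one of its two halves, starting at the end nearest the zone. Define
$$Y_t=\sqrt{s_t}+\max_{I\text{ segment of block }t}\Big|\sum_{r\in I}(e_{c_r}-p)\Big|.$$

An example is *eligible* if it has class $c_l$ and its value in $i$ lies strictly beyond $x_{li}$, as seen from $x_{ki}$. A fresh example is eligible with some probability $q\ge\gamma^2/4$. We require the following of the data.

- **(D1)** Every interval $I$ of positions contains $p_c|I|+O(\sqrt{|I|\Lambda})$ examples of each class $c$. For $0<s\le h$, the set $A_s$ contains $qs+O(\sqrt{h\Lambda})$ eligible examples.
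- **(D2)** $\sum_tY_t^2/s_t=O(\Lambda)$.

Hoeffding's inequality gives (D1). Its maximal form gives $\mathbb E\exp(aY_t^2/s_t)\le2$ for some $a=a(\gamma)>0$. The $Y_t$ are independent and $t^*\le\log_2N$, so Markov's inequality gives (D2).

### A.2. The Biased Bootstrap

Let $y=e_{c_l}-p$ and $u=y/|y|$, and note that $|y|\ge\gamma$. Since $\sum_cp_c(e_c-p)=0$, there is a class $c'\ne c_l$ such that $z=e_{c'}-p$ satisfies $\langle z,y\rangle\le-\gamma|y|^2$. With $\kappa=\gamma^3$, and using $|z|^2\le2$, we obtain
$$\langle z,-u\rangle\ge\gamma^2,\qquad\langle y+\kappa z,u\rangle\ge\gamma/2,\qquad|y+\kappa z|\le|y|.\tag{2}$$

Let $Q$ be the law under which the weights $w_r$ are independent Poisson variables with means $\mu_r$, defined as follows. In the zone, $\mu_r=0$ except in these cases.

| Positions | Examples | $\mu_r$ |
|---|---|---|
| $-2h\le r\le-1$ | class $c'$ | $1$ |
| $1\le r\le h$ | $k$, $l$ and the eligible examples | $1$ |
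| $h<r\le2h$ | class $c'$ | $\kappa q/p_{c'}\le1$ |

For the other positions, put $\tau_t=Y_{t+1}/(\varepsilon s_t)$ for $t<t^*$, and $\tau_{t^*}=0$. Then set
$$d_r=\tau\mathbf 1[|r|\le n]+\sum_t\tau_t\mathbf 1[r\in\text{block }t],\qquad
\mu_r=1+\operatorname{sign}(r)\,\frac{d_r\mathbf 1[c_r=c_l]}{p_{c_l}|y|}.$$

The term $\tau$ creates a broad maximum of the gain near cut $0$. The term $\tau_t$ outweighs the fluctuations of the next block. By (D2), $\tau_t=O(\varepsilon^{-1}\sqrt{\Lambda/s_t})$, so $\mu_r=1+O(\varepsilon^3)$ outside the zone.

The bias outside the zone adds exactly $\operatorname{sign}(s)G(s)u$ to the mean of $S(A_s)$, where
$$G(s)=\sum_{r\in A_s,\ |r|>2h,\ c_r=c_l}\frac{d_r}{p_{c_l}}
=O\big(\tau\bar s+\varepsilon^{-1}\sqrt{\bar s\Lambda}\big),\qquad\bar s=\min(|s|,n).\tag{3}$$

Moreover,
$$\sum_r(\mu_r-1)^2=O(h),\qquad\sum_r\mu_r=N+o(\sqrt N).\tag{4}$$
The first sum is $O(h+\tau^2n+\sum_t\tau_t^2s_t)$, which is $O(h)$ by (D2). In the second, the biases on the two sides cancel up to the errors in (D1). This leaves $O(h+\tau\sqrt{n\Lambda}+\sum_t\tau_t\sqrt{s_t\Lambda})$, which is polylogarithmic in $N$.

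Let $E$ be the event that the weights satisfy the following conditions, with sufficiently large constants.

- **(E1)** $w_k=w_l=1$ and $\sum_rw_r=N$.
- **(E2)** For every class $c$ and segment $I$ of block $t$, $\sum_{r\in I,\,c_r=c}(w_r-\mu_r)=O(\sqrt{s_t})$.
- **(E3)** For every class $c$ and interval $I$, the same sum is $O(\sqrt{|I|\Lambda}+\Lambda)$.
- **(E4)** For every $f\in J\setminus\{i,j\}$, every cut on $f$ of the whole sample or of $R_0$ has gain $O(\Lambda)$.

**Claim A.1.** *Outside an event of the data of the size allowed in Section A.1, the true bootstrap satisfies $E$ with probability at least $e^{-O(h)}$.*

*Proof.* We first show that $Q(E)=\Omega(N^{-3/2})$.

By Kolmogorov's inequality, each block satisfies (E2) with probability at least $1/2$. The blocks are independent, so (E2) has probability at least $1/N$.

Given such block weights, their total is within $O(\sqrt N)$ of its mean. The examples outside the blocks, other than $k$ and $l$, have an independent Poisson total with mean between $N/4$ and $2N$. By (4), the value of this total required by (E1) is within $O(\sqrt N)$ of its mean. Stirling's formula then gives (E1) conditional probability $\Omega(N^{-1/2})$.

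Bernstein's inequality shows that (E3) fails with probability at most $N^{-2}$.

For (E4), condition on the classes and on attributes $i$ and $j$, which determine $\mu$. The values $x_{rf}$ remain independent, and we may take them uniform on $[0,1]$, since only their order matters. Let $V$ be the whole sample or $R_0$. Let $\nu=\sum_{r\in V}\mu_r\le2N$, and let $p'$ be the class proportions of $\mu$ on $V$.

Apply Bernstein's inequality to the variables $w_r\mathbf 1[x_{rf}\le\theta]$. The weight of class $c$ in $V$ below $\theta$ is
$$\theta\nu p'_c+O(\sqrt{\theta\nu\Lambda}+\Lambda).$$
A union bound gives this for all $f$ and all multiples $\theta$ of $1/N$, and monotonicity extends it to all $\theta$. The same holds above $\theta$, with $1-\theta$ in place of $\theta$. Applying (1) with centering $p'$ yields (E4).

We choose the constants so that the joint failure probability over data and weights is at most $N^{-6-2/\gamma}$. By Markov's inequality, (E4) then fails with $Q$-probability at most $N^{-2}$, except on an event of the data of the allowed size. This proves $Q(E)=\Omega(N^{-3/2})$.

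Finally, let $P$ be the law of independent Poisson weights of mean 1. A direct computation gives $\mathbb E_P(dQ/dP)^2=\exp\sum_r(\mu_r-1)^2$. By Cauchy–Schwarz and (4),
$$P(E)\ge Q(E)^2e^{-O(h)}=e^{-O(h)}.$$
The true bootstrap is $P$ conditioned on $\sum_rw_r=N$. Since $E$ implies this condition, conditioning only increases its probability. ∎

### A.3. The First Two Splits

Fix weights satisfying $E$. By Lemma 5.1 and the table above, a best cut on $j$, at the root or in $R_0$, divides the in-bag examples in the same way as some cut $s$ with
$$s\in\{0,\ h/2-1,\ h/2,\ h\}\quad\text{or}\quad|s|\ge2h.\tag{5}$$

By (D1) and (E3), the following estimates hold with errors $O(\sqrt{h\Lambda})=O(\varepsilon^4h)$:
$$\begin{aligned}
S(A_s)&\approx qs\,y,& W(A_s)&\approx qs\qquad(0<s\le h),\\
S(A_{2h})&\approx qh(y+\kappa z),& W(A_{2h})&\approx(1+\kappa)qh,\\
S(A_{-2h})&\approx2hp_{c'}z,& W(A_{-2h})&\approx2hp_{c'}.
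\end{aligned}\tag{6}$$

**Claim A.2.** *At the root, the unique best partition on $j$ is given by cut $0$, and its gain is at least $\lambda/2$.*

*Proof.* Write $F(s)=\sigma(L_s)+\sigma(R_s)$.

*Distant cuts.* Let $B$ be $L_s$ or $R_s$, and let $b=|B|>0$. By (D1), (E3) and (3),
$$\begin{aligned}
S(B)&=\mp\tau(n-|s|)_+\,u+O(\varepsilon^{-1}\sqrt{b\Lambda}+\Lambda),\\
W(B)&=b+O(\tau b+\varepsilon^{-1}\sqrt{b\Lambda}+\Lambda),
\end{aligned}\tag{7}$$
with the minus sign for $L_s$. Here the zone and the terms $\tau_t$ contribute $O(h+\varepsilon^{-1}\sqrt{n\Lambda})$. This fits within the error, because they contribute only when $b\ge n/2$.

We deduce that
$$\sigma(B)=\tau^2(n-|s|)_+^2/b+O(\varepsilon^2\lambda).\tag{8}$$
For $b\ge h$, this follows from $W(B)=b(1+O(\varepsilon^3))$, from $b\ge n-|s|$, and from $\varepsilon^{-1}\sqrt\Lambda=\varepsilon^2\sqrt\lambda$. For $b<h$, we have $\tau b=o(1)$, and it follows from (1).

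Put $\beta=n/n_L+n/n_R\in[1,2]$. Since $|L_s|\ge n_L(1-|s|/n)$ and $|R_s|\ge n_R(1-|s|/n)$, equation (8) gives
$$F(0)=\beta\lambda+O(\varepsilon^2\lambda),\qquad F(s)\le(1-|s|/n)_+\,\beta\lambda+O(\varepsilon^2\lambda).$$
Hence $F(s)<F(0)$ whenever $|s|>\varepsilon n$. Equation (8) also gives $\sigma=O(\varepsilon^2\lambda)$ for the whole sample, so cut $0$ has gain at least $\lambda/2$.

*Nearby cuts.* Let $s\ne0$ satisfy (5) and $|s|\le\varepsilon n$. Write $\eta=\operatorname{sign}(s)$, $S=S(A_s)$, $W=W(A_s)$ and $H=h+G(s)$. Put
$$\alpha_L=\frac{S(L_0)}{W(L_0)},\qquad\alpha_R=\frac{S(R_0)}{W(R_0)},\qquad\bar\alpha=\frac{\alpha_L+\alpha_R}2 .$$
Expanding the squares gives the identity
$$F(s)-F(0)=-2\eta\langle\alpha_R-\alpha_L,\,S-W\bar\alpha\rangle+\frac{|S-W\alpha_L|^2}{W(L_s)}+\frac{|S-W\alpha_R|^2}{W(R_s)}.\tag{9}$$

By (7), both denominators are at least $n/2$. Also by (7), $\alpha_L=-\tau(n/n_L)u$ and $\alpha_R=\tau(n/n_R)u$, up to errors $O(\varepsilon^2\tau)$. Thus
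$$\alpha_R-\alpha_L=\beta\tau u+O(\varepsilon^2\tau),\qquad|\bar\alpha|\le0.6\,\tau .$$

We next estimate $S$. By (2) and (6), the part coming from the zone has norm $O(h)$ and inner product $\Omega(h)$ with $\eta u$. If $|s|\le2h$, there is no other part. Otherwise position $s$ lies in some block $t$. By (E2) and the definition of the $Y_t$, the remaining part is then
$$\eta G(s)u+O(Y_1+\dots+Y_t).$$
We have $Y_1=O(\varepsilon^4h)$. By (D1), each complete half-block has at least half its expected number of examples of class $c_l$, so
$$Y_2+\dots+Y_t=\varepsilon\sum_{t'<t}\tau_{t'}s_{t'}\le2\varepsilon G(s).$$
In all cases, therefore,
$$\eta\langle S,u\rangle\ge\Omega(h)+G(s)-O(\varepsilon H),\qquad|S|=O(H).$$

To bound $W$, note that (E3) gives $W\le(1+O(\varepsilon^3))|s|$. On the other hand, (D1) gives $G(s)\ge\tau(|s|-2h-O(\varepsilon^4|s|))$. Since $\tau h=o(1)$, we get $\tau W\le1.2\,G(s)+o(1)$, and so $W|\bar\alpha|\le0.72\,G(s)+o(1)$. It follows that
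$$\eta\langle S-W\bar\alpha,u\rangle=\Omega(H),$$
and that $S-W\bar\alpha$, $S-W\alpha_L$ and $S-W\alpha_R$ all have norm $O(H)$.

Finally, (3) gives $H=O(\varepsilon\tau n)$, because $\varepsilon^{-1}\sqrt{n\Lambda}=\varepsilon^2\tau n$ and $h=o(\tau n)$. Substituting in (9),
$$F(s)-F(0)\le-\Omega(\tau H)+O(\varepsilon^2\tau H)+O(H^2/n)\le-\big(\Omega(1)-O(\varepsilon)\big)\tau H<0.\qquad∎$$

**Claim A.3.** *In $R_0$, the unique best partition on $j$ is given by cut $h$, and its gain is $\Omega(h)$.*

*Proof.* Cut $s>0$ divides $R_0$ into $A_s$ and $R_s$. By (8), $\sigma(R_s)$ and $\sigma(R_0)$ are $O(\lambda)=O(\varepsilon^2h)$. The gain is therefore $\sigma(A_s)+O(\varepsilon^2h)$.

By (6), $\sigma(A_h)=qh|y|^2+O(\varepsilon^4h)$. The cuts $h/2-1$ and $h/2$ give half this value, up to the same error.

For $s\ge2h$, equations (3) and (6), together with (D1) and (E3), give
$$S(A_s)=qh(y+\kappa z)+O(\sqrt{s\lambda}),\qquad W(A_s)\ge\max\{(1+\kappa)qh-O(\varepsilon^4h),\ \Omega(s)\}.$$
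By (2), it follows that $\sigma(A_s)\le qh|y|^2/(1+\kappa)+O(\varepsilon h)$.

The quantities $q$, $|y|$ and $\kappa$ are bounded below in terms of $\gamma$ alone. For small $\varepsilon$, cut $h$ thus beats every other candidate in (5). ∎

### A.4. Completing the Proof

Given weights in $E$, require that the attributes drawn at the root and at its right child contain $j$ and lie in $J\setminus\{i\}$. This has probability at least $\pi^2$. By (E4), the other drawn attributes offer gain $O(\Lambda)$. For small $\varepsilon$, this is less than the gains in Claims A.2 and A.3. The tree therefore makes cut $0$ and then cut $h$, which creates a node holding exactly the in-bag examples of $A_h$.

These examples are $k$, $l$ and some eligible examples. On attribute $i$, the cut between $k$ and $l$ has two pure sides and hence the largest possible gain. With probability $1/M$, attribute $i$ is drawn first at this node, and this cut is selected. The node is then terminal, with witnesses $k$ and $l$.

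By (6), each of the three parts of the zone has positive weight, so the witnesses of the first two splits lie in the zone. The cell of the terminal node thus confines attribute $j$ to within $3h\le N^{1/5}$ ranks of $k$.

By Claim A.1, all of this happens with probability at least $\pi^2M^{-1}e^{-O(h)}\ge\pi^2N^{-C_1}$, for a constant $C_1$ depending only on $\gamma$. ∎
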